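# Training-conditional coverage of conformal Mahalanobis ellipsoids: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henderson, Mazoyer and Gamboa constructed an explicit prediction ellipsoid whose centre, shape and radius are computed from a single sample of size $n$. They proved that its coverage is at least $1-\alpha$ on average over this sample. We show that the same ellipsoid is asymptotically valid conditionally on the sample, uniformly over all distributions, in dimension $p$ up to $\alpha n$. More precisely, its conditional miscoverage is at most $\max(\alpha,p/n)$, up to an error whose expectation decays as a universal power of $n$. The radius is not inflated, and no moment, density or stability assumption is made. We also show that the threshold $p/n=\alpha$ is sharp.

**Keywords** Conformal prediction, training-conditional coverage, confidence ellipsoid, leverage score, high dimension

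## 1 Introduction

A prediction region is usually calibrated once and then used many times. Its long-run error frequency is therefore its miscoverage conditionally on the calibration sample. The standard guarantee of conformal inference (CI) controls only the expectation of this random quantity. When the score is fixed before calibration, the conditional miscoverage rarely exceeds the nominal level by much [15]. When the score is learnt on the calibration sample, this can fail completely [3].

The conformal conditional linear expectation (CCLE) of Henderson, Mazoyer and Gamboa [7] is a method of the second kind. Given pairs $(X_i,Y_i)\in\mathbb R^k\times\mathbb R^\ell$ and a fixed predictor, it uses the joint empirical covariance of the inputs and residuals to build an ellipsoid $E^n_\alpha$. The main theorem of [7] states that, under exchangeability,
$$\mathbb P(Y_{n+1}\in E^n_\alpha)\ge1-\alpha.\tag{1}$$
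Equivalently, $\mathbb E[L_{n,\alpha}]\le\alpha$, where
$$L_{n,\alpha}=\mathbb P\big(Y_{n+1}\notin E^n_\alpha\mid (X_i,Y_i)_{i\le n}\big).$$

In this work we bound $L_{n,\alpha}$ itself. The next statement collects our main results (Theorems 3.2 and 4.1).

**Theorem 1.1.** *Let the pairs $(X_i,Y_i)$ be i.i.d., let $p=k+\ell$, and let the ridge parameter $\lambda\ge0$ of the ellipsoid be arbitrary.*

- *There are universal constants $C,c>0$ such that, for every $n$, every $p$ and every distribution,*
$$\mathbb E\Big[\sup_{\alpha}\big(L_{n,\alpha}-\max\{\alpha,p/n\}\big)_+\Big]\le Cn^{-c}.\tag{2}$$
- *If $p/n\to\gamma\in(\alpha,1)$, then for every $\theta<\gamma$ there is a sequence of distributions for which $\liminf_n\mathbb P(L_{n,\alpha}\ge\theta)>0$.*

Thus the ellipsoid has a distribution-free, probably approximately correct (PAC) guarantee exactly up to dimension $(\alpha+o(1))n$. Since the ellipsoid is unchanged, (1) and the volume results of [7] still apply to it.

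We now compare this with earlier work. Ellipsoidal conformal regions are studied in [4, 8, 11], and [13] obtains marginal coverage with a covariance estimated without splitting. For the ellipsoid of [7], the best distribution-free conditional bound that we know of comes from uniform convergence. Ellipsoids of $\mathbb R^p$ have VC dimension of order $p^2$, which gives an error $O(p/\sqrt n)$ and requires $p=o(\sqrt n)$. Theorem 1.1 allows the number of fitted parameters to be of order $n^2$.

Another line of work deduces conditional coverage from algorithmic stability [1, 9]. These results concern inflated regions, or need a continuity assumption such as a bounded conditional density. The leave-one-out bounds of [5] require the region to change little in measure when a point is deleted. We assume none of this. The main difficulty is then that scores may be so close to each other that a tiny perturbation reorders them all.

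Our proof borrows several ideas. Comparison with a batch of test points is used in [9]. That monotone scores make leave-one-out calibration marginally valid is observed in [16]. We use the Littlewood–Offord inequality of Erdős [6], and we expose variables by decreasing size, as in the analysis of threshold functions [14]. The final counting argument adapts the halving algorithm [10] and the construction of experts from mistake times [2]. The new steps are Lemmas A.3 and A.4, which together handle nearly tied scores at all scales.

Section 2 recalls the ellipsoid. Section 3 contains the coverage bounds, and Section 4 shows that they are sharp. The technical proofs are in Appendices A and B.

## 2 Background on the CCLE ellipsoid

Let $\widehat f$ be a deterministic predictor, $R_i=Y_i-\widehat f(X_i)$ and $V_i=(X_i^\top\ R_i^\top)^\top\in\mathbb R^p$. Denote empirical means by a bar, and set
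$$\widehat\Sigma_\lambda=\frac1n\sum_{i=1}^n(V_i-\overline V)(V_i-\overline V)^\top+\lambda\mathbf I_p,\qquad \|v\|_n^2=(v-\overline V)^\top\widehat\Sigma_\lambda^{-1}(v-\overline V).$$
Throughout, $\alpha\in(1/(n+1),1)$ and $n_\alpha=\lceil(1-\alpha)(n+1)\rceil$. Let $q_{n,\alpha}$ be the $n_\alpha$-th smallest of $\|V_1\|_n^2,\dots,\|V_n\|_n^2$. The set of [7, Theorem 3.1] is $\mathbb R^\ell$ if $q_{n,\alpha}\ge n-1$, and otherwise
$$E^n_\alpha=\Big\{y:\ 1+\big\|\big(X_{n+1},\,y-\widehat f(X_{n+1})\big)\big\|_n^2\le\frac{1+q_{n,\alpha}}{1-(1+q_{n,\alpha})/n}\Big\}.\tag{3}$$
Block inversion of $\widehat\Sigma_\lambda$ gives the form used in [7]. The centre is $\widehat f(X_{n+1})$ corrected by the ridge regression of $R$ on $X$, and the matrix is the Schur complement of the input block.

## 3 The leverage score and main results

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and abbreviate $I\cup\{i\}$ and $I\setminus\{i\}$ as $I\cup i$ and $I\setminus i$. The vectors $V_1,V_2,\dots$ are i.i.d. with an arbitrary law $P$. The letter $C$ denotes universal constants.

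Put $\phi(v)=(1\ v^\top)^\top$, $\phi_i=\phi(V_i)$ and $\mathbf\Lambda=n\lambda\,\mathrm{diag}(0,\mathbf I_p)$. For a finite index set $I$, define
$$\mathbf M(I)=\mathbf\Lambda+\sum_{i\in I}\phi_i\phi_i^\top,\qquad s(v;I)=\sup_{u}\big\{2u^\top\phi(v)-u^\top\mathbf M(I)u\big\}.\tag{4}$$
Equivalently, $s(v;I)=\lim_{\varepsilon\downarrow0}\phi(v)^\top(\mathbf M(I)+\varepsilon\mathbf I)^{-1}\phi(v)$. This score is finite exactly when $\phi(v)$ lies in the range of $\mathbf M(I)$. It is nonincreasing in $I$.

### 3.2 Leave-one-out form of the ellipsoid

For $i\in I$, the Sherman–Morrison formula gives
$$1-s(V_i;I)=\frac1{1+s(V_i;I\setminus i)}.\tag{5}$$
Moreover,
$$\sum_{i\in I}s(V_i;I)=p+1-\lim_{\varepsilon\downarrow0}\mathrm{Tr}\big[(\mathbf M(I)+\varepsilon\mathbf I)^{-1}(\mathbf\Lambda+\varepsilon\mathbf I)\big].\tag{6}$$
This sum is therefore nondecreasing in $I$ and at most $p+1$. We call $d_n=\sum_{i\le n}s(V_i;[n])-1\le p$ the effective dimension.

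When $\widehat\Sigma_\lambda$ is invertible, $s(v;[n])=(1+\|v\|_n^2)/n$ and $d_n=\mathrm{Tr}(\widehat\Sigma_0\widehat\Sigma_\lambda^{-1})$. Let $t_\alpha$ be the $n_\alpha$-th smallest of the scores $s(V_i;[n]\setminus i)$. By (3) and (5),
$$1+t_\alpha=\frac{n}{n-1-q_{n,\alpha}},\qquad Y_{n+1}\in E^n_\alpha\iff s(V_{n+1};[n])\le t_\alpha.\tag{7}$$
If $\widehat\Sigma_\lambda$ is singular, which requires $\lambda=0$, we take (7) as the definition of $q_{n,\alpha}$ and $E^n_\alpha$. Finally, set
$$\widehat F_n(t)=\frac1n\sum_{i=1}^n\mathbb 1\{s(V_i;[n]\setminus i)\le t\},\qquad F_n(t)=P\{v:s(v;[n])\le t\}.$$
Then $\widehat F_n(t_\alpha)\ge1-\alpha$ and $L_{n,\alpha}=1-F_n(t_\alpha)$.

### 3.3 Conditional coverage: main theorem

The core of the paper is a one-sided Glivenko–Cantelli bound that does not depend on the dimension.

**Theorem 3.1.** *For all $n,p,P$, all $\lambda\ge0$ and all $\kappa\in(0,n]$,*
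$$\mathbb E\Big[\sup_{0\le t\le n/\kappa-1}\big(\widehat F_n(t)-F_n(t)\big)_+\Big]\le C\kappa^{-1/149}.$$

It has the following consequences for the ellipsoid.

**Theorem 3.2.** *In the same setting, with the convention $\sup\varnothing=0$,*
$$\mathbb E\Big[\sup_{\alpha:\ q_{n,\alpha}\le n-1-\kappa}(L_{n,\alpha}-\alpha)_+\Big]\le C\kappa^{-1/149},\tag{8}$$
$$\mathbb E\Big[\sup_\alpha\big(L_{n,\alpha}-\max\{\alpha,d_n/n\}\big)_+\Big]\le Cn^{-1/150}.\tag{9}$$

*Proof.* Let $T=n/\kappa-1$, and let $Z$ be the supremum in Theorem 3.1. By (7), $q_{n,\alpha}\le n-1-\kappa$ means $t_\alpha\le T$. In that case $L_{n,\alpha}\le\alpha+Z$, which proves (8).

By (5), each $i$ with $s(V_i;[n]\setminus i)>T$ satisfies $s(V_i;[n])>1-\kappa/n$. Hence $(1-\widehat F_n(T))(1-\kappa/n)\le(d_n+1)/n$, and so $1-\widehat F_n(T)\le(d_n+1+\kappa)/n$. For every $\alpha$,
$$L_{n,\alpha}\le1-F_n(\min\{t_\alpha,T\})\le\max\Big\{\alpha,\frac{d_n+1+\kappa}n\Big\}+Z.$$
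Taking $\kappa=n^{149/150}$ gives (9). ∎

Since $d_n\le p$, (9) implies (2).

*Remark (An observable criterion).* The set $E^n_\alpha$ is bounded when $q_{n,\alpha}<n-1$. By (8), it is conditionally valid, up to a vanishing error, as soon as this inequality holds with a margin tending to infinity. This is true in any dimension. Both bounds are uniform in $\alpha$, so the level may be chosen after seeing the data.

*Remark (Exchangeable sequences).* Theorem 3.2 also holds for any infinite exchangeable sequence. Indeed, one may apply it conditionally on the de Finetti measure and then use Jensen's inequality.

### 3.4 From nearly tied scores to coverage

We compare $m$ calibration points with $m$ test points, where $m$ is a small power of $\kappa$. Among those of moderate score, the effect of several points on the logarithmic score of another is nearly a sum of symmetric, nonnegative interactions $K(i,j)$ (Lemmas A.1 and A.2).

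If the scores are spread out compared with these interactions, an extreme point can be compared with half of the others without knowing which points are used for calibration. If they are not, anti-concentration forces $K(i,j)\approx\omega_i+\omega_j$ (Lemmas A.3 and A.4). Up to a common shift, being a calibration point then raises the score of $i$ by about $2\omega_i$, which is the conservative direction. This alternative lets us remove points step by step, and a martingale bound concludes the proof.

## 4 Asymptotic study: the threshold $p/n=\alpha$

The term $p/n$ in (2) cannot be lowered.

**Theorem 4.1.** *Let $\alpha\in(0,1)$, $0<\theta<\gamma<1$ and $p_n/n\to\gamma$, and let $\lambda_n\ge0$ be arbitrary. There are laws $P_n$ on $\mathbb R^{p_n}$ such that $\liminf_n\mathbb P(L_{n,\alpha}\ge\theta)>0$.*

The laws $P_n$ are mixtures of two centred Gaussian distributions. The failure occurs on an event where the empirical covariance is invertible, so it does not rely on our convention for singular matrices. Theorems 3.2 and 4.1 together give the following characterisation.

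**Corollary 4.2.** *Fix $\alpha\in(0,1)$, let $p_n/n\to\gamma\in[0,1)$, and let $\lambda_n\ge0$. Then*
$$\lim_{n\to\infty}\ \sup_P\ \mathbb P(L_{n,\alpha}>\alpha+\varepsilon)=0\quad\text{for all }\varepsilon>0$$
*if and only if $\gamma\le\alpha$.*

## 5 Perspectives

We have identified the range of dimensions in which the CCLE ellipsoid is conditionally valid for every distribution. The exponent in (9) is far too small for numerical use, and we do not know the optimal one. Our proof also does not cover the second, adjusted ellipsoid of [7], whose score is not monotone in the sample.

## Appendix A. Proof of Theorem 3.1

By enlarging $C$, we may assume $\kappa\ge2^{72}$. Set
$$m=\lfloor\kappa^{1/72}\rfloor,\quad N=m^{13},\quad A=100m,\quad\beta=\frac1{128A},\quad\eta=\frac{\beta}{100N^2},\quad u_0=\log\frac n\kappa.$$
Then $m\ge2$, $n-N-4\ge n/2$ and $N/(\kappa\eta^2)\le Cm^{-5}$.

For $i\notin S$, put $g(i;S)=\log(1+s(V_i;S))$. For indices $i,j\notin S$ with finite scores, define
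$$\Gamma_{ij}(S)=\mathbb 1\{i=j\}+\phi_i^\top\mathbf M(S)^+\phi_j,\qquad\rho_{ij}(S)=\frac{\Gamma_{ij}(S)}{\sqrt{\Gamma_{ii}(S)\Gamma_{jj}(S)}},$$
where $\mathbf M^+$ is the pseudo-inverse. For $i\ne j$, the *interaction* is $K(i,j;S)=\rho_{ij}(S)^2$. It is symmetric and nonnegative.

### A.1 Local expansion of the scores

A *frame* is a pair $(I_0,O)$ of disjoint finite index sets with $|I_0|\ge n/2$ and $|O|\le4N$. We write $U=I_0\cup O$. An index $i\in O$ is *quiet* if
$$g(i;I_0)<\infty\quad\text{and}\quad g(i;I_0)-g(i;U\setminus i)\le\eta^2.$$

**Lemma A.1.** *Let $R\subset O$ consist of quiet indices, and let $I_0\subset S\subset U\setminus R$. Let $i\in R$, $W\subset R\setminus i$ and $r\ge0$ satisfy $K(i,a;S)\le r$ for all $a\in W$. Then*
$$\Big|g(i;S\cup W)-g(i;S)+\sum_{a\in W}K(i,a;S)\Big|\le\beta r.\tag{10}$$
*If moreover $j\in R\setminus(W\cup i)$ and $K(i,j;S)\le r$, then*
$$|K(i,j;S\cup W)-K(i,j;S)|\le\beta r.\tag{11}$$

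*Proof.* The vectors $\phi_a$, $a\in R$, lie in the range of $\mathbf M(S)$. On this range, the Woodbury formula gives $\Gamma_{ij}(S\cup W)=\Gamma_{ij}-\Gamma_{iW}\Gamma_{WW}^{-1}\Gamma_{Wj}$, with the right side evaluated at $S$. The same holds for the diagonal entries. With $b_{ij}=\rho_{iW}\rho_{WW}^{-1}\rho_{Wj}$, we get
$$g(i;S\cup W)=g(i;S)+\log(1-b_{ii}),\qquad K(i,j;S\cup W)=\frac{(\rho_{ij}-b_{ij})^2}{(1-b_{ii})(1-b_{jj})}.\tag{12}$$
Apply the first identity to a singleton. By monotonicity and quietness, for distinct $a,a'\in R$,
$$\rho_{aa'}^2\le g(a;S)-g(a;S\cup a')\le\eta^2.$$

Let $\epsilon=4N\eta\le1/10$. In operator norm, $\|\rho_{WW}-\mathbf I\|\le\epsilon$, so $\|\rho_{WW}^{-1}-\mathbf I\|\le2\epsilon$. With $x=\sum_{a\in W}K(i,a;S)\le4Nr$, it follows that
$$|b_{ii}-x|\le2\epsilon x,\qquad b_{ii},\,b_{jj}\le8N\eta^2\le\epsilon/5,\qquad|b_{ij}|\le2\epsilon\sqrt r.$$
Since $|\log(1-b_{ii})+b_{ii}|\le b_{ii}^2\le\epsilon x$, the left side of (10) is at most $3\epsilon x\le48N^2\eta r\le\beta r$.

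In the second identity of (12), the numerator is within $5\epsilon r$ of $\rho_{ij}^2\le r$, and the inverse of the denominator lies in $[1,1+\epsilon]$. The left side of (11) is thus at most $7\epsilon r\le\beta r$. ∎

The errors in Lemma A.1 are proportional to $r$, however small $r$ is. We rely on this throughout.

**Lemma A.2.** *For a deterministic frame and $i\in O$,*
$$\mathbb P\big(i\text{ is not quiet and }g(i;U\setminus i)\le u_0+1\big)\le Cm^{-5}.$$

*Proof.* Let $a_j$ be the expectation of (6) when $|I|=j$. It is nondecreasing in $j$, and $a_j\le j$ by (5). Put $j=|I_0|+1$ and $j'=|U|$. By (5) and exchangeability,
$$\mathbb E\big[e^{-g(i;U\setminus i)}-e^{-g(i;I_0)}\big]=\frac{a_j}j-\frac{a_{j'}}{j'}\le\frac{j'-j}{j'}\le\frac{8N}n.$$
The variable under the expectation is nonnegative. On the event of the lemma it is at least $e^{-u_0-1}(1-e^{-\eta^2})\ge\kappa\eta^2/(6n)$. Markov's inequality gives the bound $48N/(\kappa\eta^2)\le Cm^{-5}$. ∎

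### A.2 Anti-concentration

Let $i,j,a,b$ be distinct indices outside $S$ with finite scores. Evaluating everything at $S$, set
$$G=g(i)-g(j),\qquad\Delta=K(i,a)-K(j,a)-K(i,b)+K(j,b),$$
and let $\sigma$ be the largest of these four interactions. The quadruple $(i,j;a,b)$ is *critical at $S$* if
$$\sigma>0,\qquad|G|\le A\sigma,\qquad|\Delta|\ge\sigma/A.$$

We use the inequality of Erdős [6] in the following form. If at least $\nu\ge1$ of the real numbers $x_1,\dots,x_N$ have modulus at least $x>0$, then $\sum\pm x_h$, with independent fair signs, falls in any given open interval of length $2x$ with probability at most $\nu^{-1/2}$.

**Lemma A.3.** *Let $S$ be a deterministic finite set with $|S|\ge n-4$, and let $i,j,a,b\notin S$ be distinct. The probability that the four values $g(\cdot\,;S)$ are at most $u_0+1$ and that $(i,j;a,b)$ is critical at $S$ is at most $Cm^{-9/2}\log m$.*

*Proof.* **Step 1: symmetrisation.** Pair $N-1$ elements of $S$ with $N-1$ new indices, and add the pair $\{a,b\}$. Let $I_0$ be the rest of $S$, and let $O$ consist of $i$, $j$ and the members of the $N$ pairs. This is a frame.

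Select one member of each pair by an independent fair coin. Let $S_*$ consist of $I_0$ and the selected indices, and put $S_\pi=S_*\setminus\pi$ for each pair $\pi$. By exchangeability, the event of the lemma has the same probability as the corresponding event for $(i,j;\pi)$ at $S_\pi$, whatever $\pi$.

Call a pair quiet if both its members are quiet, and critical if $(i,j;\pi)$ is critical at $S_\pi$. Fix all the vectors, assume that $i$ and $j$ are quiet, and fix the coins of the pairs that are not quiet. We claim that, over the remaining coins,
$$\mathbb E\,\#\{\text{quiet critical pairs}\}\le CA^2\sqrt N\log m.\tag{13}$$
Given (13), average over $\pi$. By monotonicity and Lemma A.2, the event of the lemma occurs with one of its four indices not quiet with probability at most $Cm^{-5}$. Its total probability is thus at most $CA^2N^{-1/2}\log m+Cm^{-5}$, as required.

**Step 2: exposure in rounds.** At the start of a round, let $I$ consist of $I_0$ and the selected indices already revealed. For each hidden pair $\pi$, evaluate $\sigma_\pi$ and $\Delta_\pi$ at $I$, and let $r=\max_\pi\sigma_\pi$. If no pair is hidden, or if $r=0$, stop. In the second case no hidden pair is critical, by (11).

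Otherwise, reveal the coins of all pairs with $\sigma_\pi>r/4$. By (11), the next value of $r$ is at most $(1/4+\beta)r\le r/2$.

Let $G_*=G(S_*)$. Conditionally on the start of a round, (10) gives
$$\Big|G_*-c_0-\frac12\sum_{\pi\text{ hidden}}\pm\Delta_\pi\Big|\le2\beta r,\qquad|G_*-G(I)|\le(N+1)r,\tag{14}$$
where $c_0$ is known and the signs are independent and fair.

Suppose that a pair $\pi$ revealed in this round is critical. By (11), its value of $\sigma$ at $S_\pi$ lies in $[r/8,2r]$. Therefore, by (11) and (10),
$$|\Delta_\pi|\ge\frac r{8A}-4\beta r\ge\frac r{16A},\qquad|G_*|\le|G(S_\pi)|+(1+4\beta)r\le4Ar.\tag{15}$$
Let $\nu$ be the number of pairs of this round with $|\Delta_\pi|\ge r/(16A)$. Call the round *live* if $\nu\ge1$ and $|G(I)|\le(4A+N+1)r$. This is known at the start of the round. By (14) and (15), only live rounds contain critical pairs.

In a live round, the event $|G_*|\le4Ar$ confines the signed sum in (14) to an interval of length at most $10Ar$. This interval is covered by $CA^2$ open intervals of length $r/(16A)$. By the inequality of Erdős, the event has conditional probability at most $CA^2/\sqrt\nu$. The conditional expected number of critical pairs in the round is thus at most $CA^2\sqrt\nu\le CA^2\sqrt N$.

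**Step 3: few rounds are live.** In a live round, flipping the coin of a pair counted by $\nu$ changes the signed sum by at least $r/(16A)$. By (14), with conditional probability at least $1/2$,
$$\frac r{64A}=\frac r{32A}-2\beta r\le|G_*|\le(4A+2N+2)r.\tag{16}$$
The variable $G_*$ is the same for all rounds, while $r$ is at least halved in each round. Hence, for every outcome, (16) holds in at most $C\log m$ rounds. The expected number of live rounds is therefore at most $2C\log m$. Together with Step 2, this proves (13). ∎

### A.3 A deterministic alternative

From now on, use the frame $I_0=[n-m]$, $O=\{n-m+1,\dots,n+m\}$. Set
$$R_0=\{i\in O:\ g(i;U\setminus i)\le u_0\},$$
and let $\mathcal Q$ be the event that all indices of $R_0$ are quiet. In this subsection and the next, the vectors are fixed and $\mathcal Q$ holds.

For $J\subset O$, put $g_i=g(i;(I_0\cup J)\setminus i)$. Let $\varepsilon_i=1$ if $i\in J$, and $\varepsilon_i=-1$ otherwise. Define
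$$D(J,u)=\sum_{i\in O}\varepsilon_i\mathbb 1\{g_i\le u\}.$$
We call $J$ *regular* if $|J|=m$ and no quadruple $(i,j;a,b)$ of distinct elements of $R_0$ is critical at $(I_0\cup J)\setminus\{i,j,a,b\}$.

A label $\chi_i\in\{0,1\}$ is *safe* for $(J,u)$ if $\varepsilon_i\mathbb 1\{g_i\le u\}\le\varepsilon_i\chi_i$. Thus label $0$ is unsafe only when $i\in J$ and $g_i\le u$. Label $1$ is unsafe only when $i\notin J$ and $g_i>u$.

**Lemma A.4.** *Let $R\subset R_0$ with $|R|\ge3$, and let $J'\subset O\setminus R$. From $(R,J')$ one can choose a labelled index $z\in R$ and, separately, a labelled set $H\subset R$ with $|H|\ge|R|/3$, such that the following holds. For every regular $J$ with $J\setminus R=J'$ and every $u\in\mathbb R$, either the label of $z$ is safe or all the labels of $H$ are safe.*

*Proof.* If no such $J$ exists, any choice will do. Assume that one exists.

We first describe a sufficient condition. Suppose that $(R,J')$ determines a set $R'\subset R$ with $|R'|\ge|R|-1$, and numbers $y_i\in\mathbb R$, $w_i\ge0$ and $e\ge0$. Suppose also that each admissible $J$ has a shift $\Omega=\Omega(J)$ such that, for $i\in R'$,
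$$g_i+\Omega\le y_i+e\ \text{ if }i\notin J,\qquad g_i+\Omega\ge y_i+w_i-e\ \text{ if }i\in J.\tag{17}$$
Let $\mu$ be a median of $(y_i)_{i\in R'}$. The conclusion holds in each of the following situations.

- **(a) Some $z\in R'$ has $y_z\le\mu-2e$.** Give $z$ the label $1$, and give $H=\{i\in R':y_i\ge\mu\}$ the label $0$. The former is safe if $u+\Omega\ge\mu-e$, and the latter is safe otherwise.
- **(b) Some $z\in R'$ has $y_z+w_z\ge\mu+2e$.** Give $z$ the label $0$, and give $H=\{i\in R':y_i\le\mu\}$ the label $1$. The former is safe if $u+\Omega<\mu+e$, and the latter is safe otherwise.

In both situations $|H|\ge(|R|-1)/2\ge|R|/3$.

Now put $S=I_0\cup J'$, $x_i=g(i;S)$ and $K_{ij}=K(i,j;S)$. Let $r$ be the maximum of $K_{ij}$ over distinct $i,j\in R$. By (10),
$$|g(i;S\cup W)-x_i|\le(m+1)r\qquad(i\in R,\ W\subset R\setminus i,\ |W|\le m).\tag{18}$$

**Case 1: $\max_Rx_i-\min_Rx_i\ge4(m+1)r$.** This includes the case $r=0$. Take $R'=R$, $y_i=x_i$, $w_i=0$, $\Omega=0$ and $e=(m+1)r$. Then (17) follows from (18). The minimum or the maximum is at distance at least $2e$ from $\mu$, so (a) or (b) applies.

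**Case 2: $\max_Rx_i-\min_Rx_i<4(m+1)r$.** Choose $a,b\in R$ with $K_{ab}=r>0$. Take an admissible $J$ and distinct $i,j\in R\setminus\{a,b\}$. Consider the quadruple $(a,i;b,j)$ at $(I_0\cup J)\setminus\{a,b,i,j\}$. By (11) and (18), it satisfies
$$r/2\le\sigma\le2r,\qquad|G|\le6(m+1)r\le A\sigma.$$
Since $J$ is regular, $|\Delta|<2r/A$. Returning to $S$ by (11), we obtain
$$|K_{ij}-K_{ib}-K_{aj}+r|\le\delta:=3r/A.\tag{19}$$

Exchanging $i$ and $j$ in (19) shows that the numbers $K_{ia}-K_{ib}$, for $i\in R\setminus\{a,b\}$, differ from one another by at most $2\delta$. Let $d$ be one of them, and set
$$\omega_a=\frac{r+d}2,\qquad\omega_b=\frac{r-d}2,\qquad\omega_i=\frac{K_{ia}+K_{ib}-r}2\quad(i\ne a,b).$$
Then
$$|K_{ij}-\omega_i-\omega_j|\le\delta\quad\text{for all distinct }i,j\in R.\tag{20}$$
For $i,j\notin\{a,b\}$, this is the average of (19) and its exchanged version. For pairs containing exactly one of $a,b$, it follows from the choice of $d$. For the pair $\{a,b\}$ the error is zero.

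Put
$$y_i=x_i-(m-|J'|)\,\omega_i,\qquad\Omega=\sum_{j\in J\cap R}\omega_j.$$
Since $|J\cap R|=m-|J'|$, (10) and (20) give
$$\big|g_i+\Omega-y_i-2\omega_i\mathbb 1\{i\in J\}\big|\le m\delta+\beta r\qquad(i\in R).$$
Obtain $R'$ by deleting from $R$ one index with the smallest $\omega_i$. By (20) and $K_{ij}\ge0$, every $i\in R'$ has $w_i:=2\omega_i+\delta\ge0$. Hence (17) holds with $e=(m+1)\delta+\beta r\le r/4$.

Since $\omega_a+\omega_b=r$, some $z\in R'$ has $w_z\ge r$. If (a) fails, then $y_z+w_z>\mu-2e+r\ge\mu+2e$, so (b) holds. ∎

### A.4 A martingale bound

**Lemma A.5.** *Let $J$ be uniform among the $m$-subsets of $O$. With probability at least $1-1/m$, either $J$ is not regular or $\sup_{u\le u_0}D(J,u)\le C\sqrt m\log m$.*

*Proof.* Consider the following procedure, defined for every $J\subset O$. First give the label $0$ to all indices of $O\setminus R_0$, and reveal their signs. These labels are safe for every $u\le u_0$, because $g_i>u_0$.

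Then start from $R=R_0$. While $|R|\ge3$, apply Lemma A.4 to $(R,J\setminus R)$ and make one of two moves.

- A *short move* gives $z$ its label, reveals its sign and removes it from $R$.
- A *long move* does the same for all the indices of $H$.

At the end, give the label $0$ to the remaining indices, of which there are at most two.

There are at most $2m$ moves. A long move multiplies $|R|$ by at most $2/3$, so there are at most $3\log m$ long moves. A *strategy* is a subset of $[2m]$ of size at most $3\log m$, specifying the steps at which the move is long. There are at most $(2m+1)^{3\log m}$ strategies.

Let $J$ be regular and $u\le u_0$. Make the short move whenever it is safe, and the long move otherwise. By Lemma A.4, all labels are then safe, except possibly the last two. Hence
$$\sup_{u\le u_0}D(J,u)\le2+\max_{\text{strategies}}\sum_{i\in O}\varepsilon_i\chi_i.$$

Fix a strategy, and suppose first that the signs are independent and fair. Each index and its label are chosen before its sign is revealed. By the Azuma–Hoeffding inequality, the sum exceeds $x$ with probability at most $e^{-x^2/(4m)}$. Conditioning on $|J|=m$ multiplies this bound by at most $2m+1$. A union bound over the strategies, with $x=C\sqrt m\log m$, completes the proof. ∎

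### A.5 End of the proof

Let $J$ be uniform among the $m$-subsets of $O$ and independent of the vectors. By Lemma A.2, $\mathbb P(\mathcal Q^c)\le Cm^{-4}$.

On $\mathcal Q$, every $i\in R_0$ satisfies $g(i;I_0)\le u_0+1$. Apply Lemma A.3, conditionally on $J$, to each of the at most $(2m)^4$ quadruples of $O$. This gives
$$\mathbb P(\mathcal Q\text{ holds and }J\text{ is not regular})\le Cm^{-1/2}\log m.$$
Since $D(J,u)\le m$, Lemma A.5 yields
$$\frac1m\,\mathbb E\Big[\sup_{u\le u_0}D(J,u)_+\Big]\le\frac{C\log m}{\sqrt m}\le C\kappa^{-1/149}.\tag{21}$$
By exchangeability, (21) also holds for the fixed set $J=\{n-m+1,\dots,n\}$, for which $I_0\cup J=[n]$.

Let $\mathcal G$ be the $\sigma$-field generated by the unordered sample $V_1,\dots,V_n$. The supremum in Theorem 3.1 is attained at $0$ or at a jump of $\widehat F_n$, hence at a $\mathcal G$-measurable point $t_*$. Given $\mathcal G$, the vectors indexed by $J$ form a uniform subsample, and those indexed by $O\setminus J$ are fresh draws from $P$. Therefore
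$$\widehat F_n(t_*)-F_n(t_*)=\frac1m\,\mathbb E\big[D(J,\log(1+t_*))\mid\mathcal G\big].$$
Since $\log(1+t_*)\le u_0$, Jensen's inequality and (21) prove the theorem. ∎

## Appendix B. Proof of Theorem 4.1

The notation of Appendix A is not used here. We need two standard facts [12, Chapter 3] about a $d\times d$ Wishart matrix $\mathbf W$ with $\nu\ge d$ degrees of freedom and identity scale. First, $\mathbb E[\mathbf W^{-1}]=\mathbf I/(\nu-d-1)$ if $\nu>d+1$. Second, for an independent standard Gaussian vector $\xi$, the variable $\xi^\top\mathbf W^{-1}\xi$ is distributed as a ratio $\chi^2_d/\chi^2_{\nu-d+1}$ of independent variables.

**Step 1: the distribution.** Write $p=p_n$ and $\lambda=\lambda_n$. Choose $w$ with $\max\{\theta,\gamma/2\}<w<\gamma$ and $\gamma-w\le(1-\gamma)/10$. Put $p'=\lceil2(\gamma-w)n\rceil$, so that $p'\le p$ for large $n$. Given $\tau>1$ and $\xi\sim\mathcal N(0,\mathbf I_p)$, define $V$ as follows.

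- With probability $w$, the point is *large*: its $j$-th coordinate is $\tau^{p+1-\lceil j/2\rceil}\xi_j$.
- Otherwise it is *small*: its last $p'$ coordinates are those of $\xi$, and the others vanish.

We fix a large $n$ and let $\tau\to\infty$, using the same types and Gaussian variables for all $\tau$.

Let $n_1$ and $n_0$ be the numbers of large and small sample points. The event
$$\mathcal A=\{n_1\ge3\text{ is odd},\quad p-p'<n_1<p,\quad n_0\ge2(p'+2)\}$$
has probability tending to $1/2$ as $n\to\infty$. Condition on the types and assume $\mathcal A$.

Coordinates $n_1$ and $n_1+1$ of a large point share a scale $a$, which tends to infinity with $\tau$. Earlier coordinates have scale at least $\tau a$, and later ones have scale at most $a/\tau$. Let $\Pi\subset\mathbb R^{p+1}$ be the plane of these two coordinates.

**Step 2: the small points.** Let $\mathbf B=\mathbf\Lambda+\sum_{i\text{ small}}\phi_i\phi_i^\top$ and $Q(\psi)=\sup_u\{2u^\top\psi-u^\top\mathbf Bu\}$. Let $\mathcal L\supset\Pi$ be the span of the intercept and the last $p'$ coordinates.

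Almost surely, the small vectors $\phi_i$ span $\mathcal L$, even after one is deleted. Thus $Q$ is a finite quadratic form on $\mathcal L$, and the leave-one-out scores of the small points stay bounded as $\tau\to\infty$. The large points almost surely span the remaining $p-p'$ directions, so $\widehat\Sigma_0$ is invertible.

Let $b_1$ and $b_2$ be the maxima of $Q(e)$ and $e^\top\mathbf Be$ over unit vectors $e\in\Pi$. Let $T_1$ be the trace on $\Pi$ of the inverse of the centred scatter matrix of the small points in $\mathbb R^{p'}$. Let $T_2$ be the sum of the squared norms of their projections on $\Pi$. Then
$$b_1\le\min\{1/(n\lambda),T_1\},\qquad b_2\le n\lambda+T_2.$$
Moreover, $\mathbb E[T_1]=2/(n_0-p'-2)\le4/n_0$ and $\mathbb E[T_2]=2n_0$. By Markov's inequality, with probability at least $1/2$,
$$b_1b_2\le1+T_1T_2\le129.\tag{22}$$

**Step 3: calibration scores of the large points.** Let $\mathbf X$, of size $n_1\times(n_1-1)$, contain the first $n_1-1$ unscaled Gaussian coordinates of the large points. Let $\mathbf Y$, of size $n_1\times2$, contain the next two. Choose from $\mathbf X$ a unit vector $\omega$ with $\mathbf X^\top\omega=0$, and put $\zeta=\mathbf Y^\top\omega$. We identify $\mathbb R^2$ with $\Pi$.

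By (4), for a large point $i$ and any coefficients $c_j$ indexed by the other large points,
$$s(V_i;[n]\setminus i)\le\sum_jc_j^2+Q\Big(\phi_i-\sum_jc_j\phi_j\Big).$$
Take $c_j=-\omega_j/\omega_i$. The argument of $Q$ then vanishes on coordinates $1,\dots,n_1-1$, so it lies in $\mathcal L$. After division by $a$, it converges to $\zeta/\omega_i$. Hence
$$\limsup_{\tau\to\infty}a^{-2}s(V_i;[n]\setminus i)\le b_1\|\zeta\|^2/\omega_i^2.\tag{23}$$

**Step 4: the score of a new large point.** Choose from $\zeta$ a unit vector $e\in\Pi$ orthogonal to $\zeta$. Since $\omega^\top\mathbf Ye=0$, there is a vector $\beta$ with $\mathbf X\beta=\mathbf Ye$.

Define $u\in\mathbb R^{p+1}$ as follows. For $j<n_1$, its $j$-th coordinate is $-\beta_j$ divided by the scale of that coordinate. Its component on $\Pi$ is $e/a$. All other components, including the intercept, vanish. Then $u^\top\phi_i=0$ for every large sample point, and $au\to e$.

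Let $V$ be a new large point with unscaled coordinates $(x,y,\dots)$, where $x\in\mathbb R^{n_1-1}$ and $y\in\mathbb R^2$. By (4), $s(V;[n])\ge(u^\top\phi(V))^2/u^\top\mathbf Bu$. Thus
$$\liminf_{\tau\to\infty}a^{-2}s(V;[n])\ge\frac{(y^\top e-x^\top\beta)^2}{b_2}=\frac{(1+\|\beta\|^2)Z^2}{b_2},\tag{24}$$
where $Z\sim\mathcal N(0,1)$ conditionally on the sample.

**Step 5: conclusion.** Given $\mathbf X$, the vector $\zeta$ is standard Gaussian and independent of $(\mathbf I-\omega\omega^\top)\mathbf Y$. So, given $(\mathbf X,\zeta)$, we have $\beta\sim\mathcal N(0,(\mathbf X^\top\mathbf X)^{-1})$. In particular, $(\mathbf X,\beta)$ is independent of $\zeta$, and $\|\beta\|^2$ is distributed as $\chi^2_{n_1-1}/\chi^2_2$. There is therefore a universal $c_1>0$ such that, with probability at least $3/4$,
$$\|\beta\|^2\ge c_1n_1.\tag{25}$$

Up to sign, $\omega$ is uniform on the unit sphere. For $n_1\ge3$, a coordinate of such a uniform vector, multiplied by $\sqrt{n_1}$, has density at most $1/2$. By Markov's inequality, with probability at least $3/4$,
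$$\#\{i:\ n_1\omega_i^2<\alpha^2/64\}\le\alpha n/2.\tag{26}$$
For large $n$ we have $\alpha n/2\le n-n_\alpha$. On (26), Step 2 and (23) then give
$$\limsup_{\tau\to\infty}a^{-2}t_\alpha\le64\,b_1n_1\|\zeta\|^2/\alpha^2.$$
If (22) and (25) also hold, then (24) shows that the new large point is not covered, for all large $\tau$, whenever $Z^2>C_1\|\zeta\|^2$. Here $C_1=64\cdot129/(c_1\alpha^2)$.

Choose $z_0>0$, independent of $n$, such that $w\,\mathbb P(Z^2>C_1z_0^2)>\theta$. Let $\mathcal B$ be the intersection of $\mathcal A$, (22), (25), (26) and $\{\|\zeta\|\le z_0\}$. This event does not depend on $\tau$. Given the types, the small points, the pair $(\mathbf X,\beta)$ and $\zeta$ are independent. Hence
$$\mathbb P(\mathcal B)\ge\tfrac14\,\mathbb P(\mathcal A)\,\big(1-e^{-z_0^2/2}\big).$$
On $\mathcal B$, Fatou's lemma gives $\liminf_{\tau\to\infty}L_{n,\alpha}>\theta$. So $\mathbb P(L_{n,\alpha}\ge\theta)\ge\mathbb P(\mathcal B)/2$ for some finite $\tau=\tau_n$, and this lower bound stays away from zero as $n\to\infty$. ∎
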